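\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Difference-in-Differences with Missing Neighbors:\\
The Minimax Exponent of Every Exposure Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of direct and spillover effects classify units by an exposure mapping, which can be evaluated only when all neighbors are observed. I study what can be learned when each unit is sampled with probability $q$ and neighborhoods may be large. For every exposure mapping with finitely many values, I determine the minimax exponent for the direct effect in a difference-in-differences design. Either no uniformly consistent estimator exists at any $q<1$, or the mapping has an integer order $k$, defined combinatorially. In the second case the rate in the effective population size $m$ is $m^{-1/2}$ if $q^k>1/2$, and $m^{-q^k/(2(1-q^k))+o(1)}$ otherwise. No other exponents occur. The proof rests on a structure theorem for set functions that requires neither monotonicity nor symmetry.
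\end{abstract}

\section{Introduction}

When a policy reaches people through their neighbors, its effects are usually defined through an exposure mapping, a summary of the treatments around each unit \citep{aronow}. Examples are the presence of a treated neighbor, the distance band of the nearest one, and an indicator that the treated share exceeds a cutoff. \citet{xu} shows that difference-in-differences (DID) must generally condition on exposure when treatments are spatially correlated, and develops doubly robust estimators that do so. That analysis assumes a census. As Xu points out, citing \citet{manski}, a random sample of units leaves neighbors missing, and the exposures computed from it are the wrong ones.

Much policy evaluation nevertheless relies on surveys and administrative subsamples. When can a sample stand in for the census? If neighborhood sizes are bounded, the sampling can be inverted exactly. The inversion may inflate the variance exponentially in the number of neighbors, however, and in Xu's application a county contains about 148 villages on average. I therefore look for guarantees that are uniform in neighborhood size.

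In this paper, I determine the optimal exponent for every exposure mapping. Call a neighbor pivotal if removing it changes the exposure. If the number of pivotal neighbors is unbounded, no estimator is uniformly consistent. Otherwise the mapping has an \emph{order}. This is the largest $k$ for which the mapping can reproduce the rule ``at least one of many disjoint groups of $k$ neighbors is fully present.'' Theorem \ref{thm:main} shows that the order alone determines the exponent. In particular, the sampling fraction at which the parametric rate is lost, if there is one, belongs to the list
\[
2^{-1},\quad 2^{-1/2},\quad 2^{-1/3},\quad\dots
\]
The order can be far smaller than the number of neighbors that matter. Having at least ten treated neighbors is an exposure of order one. Having two treated neighbors from the same household is of order two.

The main difficulty is to show that disjoint groups are the \emph{only} obstruction, whatever the form of the mapping. Theorem \ref{thm:tree} does this by showing that a mapping of order $k$ can be evaluated through questions about $k$ neighbors at a time, of which very few are answered yes. This gives an analytic continuation of the expected exposure in the sampling fraction, and the continuation gives the estimator. The estimator replaces the exposure indicator by an imputed value and leaves the rest of the DID comparison unchanged.

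\textbf{Related Literature}: \citet{cl}, \citet{zhang} and \citet{marray} study spillovers when network data are incomplete. \citet{ss} analyze what least squares estimates in a sampled network experiment. These papers treat particular estimators or models of missingness, and do not ask for the best rate attainable with a given mapping. The closest statistical work is on lossy population recovery \citep{dvir,moitra}, where the probability of one binary string is estimated from samples with erased coordinates. \citet{psw} found its sharp exponent and a transition at one half; see also \citet{dos}. Their problem is the analogue of the mapping ``no treated neighbor.'' The exponent for that case, the use of complex analysis, and the type of test function in my lower bound come from this literature. The contribution here is the classification of all mappings.

On the combinatorial side, \citet{yolov} bounds the number of minimal transversals of a hypergraph of bounded rank with no large matching minor, which is close to the monotone case of order one. \citet{knop} study conjunction queries and one-sided certificates for functions with sparse polynomials. My proofs borrow iterative reweighting from \citet{clarkson} and the sampling lemma from \citet{gw}. Lemma \ref{lem:cert} draws on the idea of a stable lottery \citep{cheng}, and on small-set expansion for events that no small restriction makes likely \citep{kllm}.

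\section{Setup}
\subsection{Environment}

There are two periods, $t=1,2$, and treatment occurs between them. A finite population contains a set $D$ of $n$ target units. Unit $i\in D$ has a fixed attribute $z_i$ in a finite set, a treatment $W_i\in\{0,1\}$, outcomes $Y_{i1},Y_{i2}$, and a set of neighbors $\mathcal N_i\not\ni i$. Neighbors need not be target units. Write $\Delta Y_i=Y_{i2}-Y_{i1}$.

Each $j\in\mathcal N_i$ is described by a record $v_{ij}$ from a countable set, with distinct neighbors having distinct records. A record may contain $j$'s treatment, position relative to $i$, household, or any other attribute. The neighborhood $X_i=\{v_{ij}:j\in\mathcal N_i\}$ may be random. It belongs to a family $\mathcal X$ of finite sets that is closed under taking subsets. An \emph{exposure mapping} is any function $G$ from $\mathcal X$ onto a finite set $\mathcal G$, and $G_i=G(X_i)$.

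\begin{assumption}[Sampling]\label{as:sample}
The sampling indicators $R_j$ are i.i.d.\ Bernoulli$(q)$ and independent of the population, and $q\in(0,1)$ and $n$ are known. For each $i\in D$ with $R_i=1$, the researcher observes $(z_i,W_i,Y_{i1},Y_{i2})$ and $\tilde X_i=\{v_{ij}:j\in\mathcal N_i,\ R_j=1\}$.
\end{assumption}

Unsampled neighbors thus leave no trace. For a finite set $x$ and $t\in[0,1]$, let $x(t)$ be the random subset that retains each element independently with probability $t$. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

\subsection{Estimands of Interest}

Let $\tilde y_{i2}(w,g)$ be the potential outcome, so that $Y_{i2}=\tilde y_{i2}(W_i,G_i)$. As in \citet{xu}, the direct average treatment effect on the treated at exposure $g$ is
\[
\tau(g)=\frac1n\sum_{i\in D}\E\big[\tilde y_{i2}(1,g)-\tilde y_{i2}(0,g)\mid W_i=1,G_i=g\big].
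\]
All expectations hold the attributes fixed. Fix a constant $\epsilon_0\in(0,1/4]$.

\begin{assumption}[DID]\label{as:did}
$Y_{i1}$ is unaffected by treatments and $|\Delta Y_i|\le1$. For all $i\in D$ and $w\in\{0,1\}$:
(i) $P(W_i=w,G_i=g)\ge\epsilon_0$;
(ii) $\E[\tilde y_{i2}(0,g)-Y_{i1}\mid W_i=w,G_i=g]$ does not depend on $w$;
(iii) $\E[\Delta Y_i\mid W_i=w,G_i=g]=\mu_{wg}(z_i)$ for some function $\mu_{wg}$.
\end{assumption}

\begin{assumption}[Effective Size $m$]\label{as:size}
(i) Each of the sets $\{i\}\cup\mathcal N_i$, $i\in D$, meets at most $n/m$ of these sets.
(ii) For all $w,z$ and $\ell\in\{0,1\}$, the variance of $n^{-1}\sum_{i\in D}(\Delta Y_i)^\ell\,\ind\{W_i=w,G_i=g,z_i=z\}$ is at most $1/m$.
\end{assumption}

Assumption \ref{as:size} allows spatially correlated treatments and outcomes. It holds, for instance, with $m$ independent counties of equal size. Under Assumption \ref{as:did},
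\begin{equation}\label{eq:id}
\tau(g)=\frac1n\sum_{i\in D}\big[\mu_{1g}(z_i)-\mu_{0g}(z_i)\big],
\end{equation}
so a census yields the rate $m^{-1/2}$ for every mapping. The object of this paper is the corresponding risk with a sample,
\[
\mathcal R_m(G,q)=\max_{g\in\mathcal G}\ \inf_{\hat\tau}\ \sup\ \E|\hat\tau-\tau(g)|.
\]
Here $m$ is a positive integer and the supremum is over all populations satisfying Assumptions \ref{as:sample}--\ref{as:size} at level $g$.

\section{Identification}
\subsection{DID with Sample Exposures}

Using $G(\tilde X_i)$ in place of $G_i$ can create a direct effect where none exists. Let $G$ indicate the presence of a treated neighbor, and let $\Delta Y_i=G_i$, so that $\tau(0)=0$. Suppose that a unit has one treated neighbor with probability $3/4$ if it is treated and $1/4$ if it is not, and has none otherwise. At $q=1/2$, the DID contrast among units that appear unexposed equals $3/5-1/7\approx0.46$.

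\subsection{Imputed Exposure Indicators}

Fix $g$. For $x\in\mathcal X$, define the polynomial
\[
\varphi_x(t)=\sum_{A\subseteq x}t^{|A|}(1-t)^{|x|-|A|}\,\ind\{G(A)=g\}.
\]
It equals $P\{G(x(t))=g\}$ for $t\in[0,1]$, and $\varphi_x(1)=\ind\{G(x)=g\}$. Two successive thinnings amount to one, so
\begin{equation}\label{eq:thin}
\E\,\varphi_{x(q)}(t)=\varphi_x(qt)
\end{equation}
on $[0,1]$, and hence for all complex $t$. Thus $\varphi_{\tilde X_i}(1/q)$ is unbiased for the true exposure indicator. Its absolute value is at most $(2/q)^{|X_i|}$, which gives identification when neighborhoods are bounded.

Large neighborhoods may call for a trade of bias against variance. Call $h:\mathcal X\to\mathbb R$ a \emph{$(\beta,B)$-imputation} if
\[
\big|\E\,h(x(q))-\ind\{G(x)=g\}\big|\le\beta\quad\text{and}\quad|h(x)|\le B\qquad\text{for all }x\in\mathcal X.
\]
Given $h$, put
\[
\hat S_\ell(w,z)=\frac1{nq}\sum_{i\in D}R_i(\Delta Y_i)^\ell\,\ind\{W_i=w,z_i=z\}\,h(\tilde X_i),\qquad \ell=0,1.
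\]
Let $\hat\mu_{wg}(z)$ be $\hat S_1/\hat S_0$ truncated to $[-1,1]$, or zero if $\hat S_0=0$. The estimator is
\[
\hat\tau(g)=\frac1{nq}\sum_{i\in D}R_i\big[\hat\mu_{1g}(z_i)-\hat\mu_{0g}(z_i)\big].
\]

\begin{proposition}\label{pr:transfer}
Let Assumptions \ref{as:sample}--\ref{as:size} hold and let $h$ be a $(\beta,B)$-imputation. For any variables $|\xi_i|\le1$ determined by the population,
\begin{equation}\label{eq:census}
\E\bigg|\frac1{nq}\sum_{i\in D}R_i\xi_ih(\tilde X_i)-\frac1n\sum_{i\in D}\xi_i\ind\{G_i=g\}\bigg|\le\beta+\frac B{\sqrt{qm}}.
\end{equation}
Moreover, $\E|\hat\tau(g)-\tau(g)|\le C\{\beta+(1+B)m^{-1/2}\}$.
\end{proposition}

\begin{remark}
The doubly robust scores of \citet{xu}, for both direct and spillover effects, are affine in the exposure indicators. Take any given working models that make the coefficients bounded and observable for sampled units. Then (\ref{eq:census}) shows that imputation reproduces the census score, also with continuous attributes. The bound does not require the exposure mapping to be correctly specified.
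\end{remark}

\section{Asymptotic Properties}
\subsection{The Order of an Exposure Mapping}

The following definitions apply to any function $f$ on a family of finite sets closed under taking subsets.

\begin{definition}
An element $v\in x$ is \emph{pivotal} at $x$ if $f(x\setminus\{v\})\ne f(x)$. The \emph{pivotality} $s(f)$ is the supremum over $x$ of the number of pivotal elements.
\end{definition}

\begin{definition}
A \emph{$(k,M)$-pattern} consists of disjoint sets $x_0,B_1,\dots,B_M$, with $|B_j|=k$ and with union in the domain of $f$, and of values $g_0\ne g_1$, such that for every $A\subseteq B_1\cup\dots\cup B_M$,
\[
f(x_0\cup A)=\begin{cases}g_1&\text{if $A$ contains some $B_j$,}\\ g_0&\text{otherwise.}\end{cases}
\]
If $s(f)<\infty$, the \emph{order} of $f$ is the largest $k\ge1$ such that $f$ has a $(k,M)$-pattern for every $M$. The order is zero if there is no such $k$.
\end{definition}

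Every element of $B_1$ is pivotal at $x_0\cup B_1$, so the order is at most $s(f)$. For $k\ge2$, moving one element of each block into $x_0$ turns a $(k,M)$-pattern into a $(k-1,M)$-pattern.

\begin{theorem}\label{thm:main}
Let $G$ be any exposure mapping and let $q\in(0,1)$.
\begin{enumerate}
\item[(i)] If $s(G)=\infty$, then $\mathcal R_m(G,q)\ge1$ for every $m$.
\item[(ii)] If $s(G)<\infty$, $G$ has order $k$, and $q^k>1/2$, then $cm^{-1/2}\le\mathcal R_m(G,q)\le Cm^{-1/2}$.
\item[(iii)] If $s(G)<\infty$, $G$ has order $k$, and $q^k\le1/2$, then for every $\delta>0$ and $m\ge2$,
\[
\frac{c\,m^{-\alpha}}{(\log m)^3}\le\mathcal R_m(G,q)\le C_\delta\,m^{-\alpha+\delta},
\qquad\text{where }\ \alpha=\frac{q^k}{2(1-q^k)}.
\]
\end{enumerate}
The constants depend only on $G$, $q$, $\epsilon_0$, $\delta$ and the number of attribute values. The upper bounds are attained by $\hat\tau(g)$.
\end{theorem}

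The lower bounds hold even when neighborhoods are disjoint and i.i.d., own treatment is a fair coin, and outcomes depend on the neighborhood only through $G$. The loss is due to the missing neighbors alone.

\subsection{Construction of the Estimator}

Consider finding $f(A)$ for an unknown subset $A$ of a known set $\Omega$. A \emph{$k$-query} asks whether $Q\subseteq A$, for a chosen nonempty set $Q$ of at most $k$ elements. Negative answers are free, and only positive answers are counted.

\begin{theorem}\label{thm:tree}
Let $1\le k\le s$, $N\ge2$ and $|\Omega|\le N$. Suppose that $f:2^\Omega\to\mathcal G$ has pivotality at most $s$ and no $(k+1,M)$-pattern. Then a deterministic adaptive procedure finds $f(A)$ for every $A\subseteq\Omega$ using $k$-queries, of which at most $C(\log 2N)^C$ are answered yes. Here $C$ depends only on $s$, $M$ and $|\mathcal G|$.
\end{theorem}

Negative answers to $k$-queries, however numerous, define events whose probabilities extend to bounded functions of $1-t^k$ on the unit disc (Lemma \ref{lem:dnf}). Theorem \ref{thm:tree} therefore controls $\varphi_x$. A further argument removes the dependence on $|x|$.

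\begin{theorem}\label{thm:coef}
Let $s(G)<\infty$ and let $G$ have order $k\ge1$. For $|\zeta|<1$ write $\varphi_x\big((1-\zeta)^{1/k}\big)=\sum_{\ell\ge0}a_\ell(x)\zeta^\ell$, using the principal branch. Then
\[
\sup_{x\in\mathcal X}|a_\ell(x)|\le\exp\{C(\log(\ell+3))^C\}\qquad\text{for all }\ell.
\]
\end{theorem}

When $q^k>1/2$, the point $\zeta=1-q^{-k}$ lies in the unit disc, and the unbiased imputation $h(x)=\varphi_x(1/q)$ is bounded. When $p=q^k\le1/2$, choose $a\in(1/2,1)$ and use the Carleman-type integral
\begin{equation}\label{eq:h}
h(x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}u=a/p}\varphi_x\big(u^{-1/k}/q\big)\,\frac{e^{\lambda(u-1)+(u-1)^2}}{u-1}\,du,
\qquad\lambda=\frac{p\log m}{2a(1-p)}.
\end{equation}
The resulting rate is $m^{-\alpha(1-a)/a}$, and its exponent approaches $\alpha$ as $a\downarrow1/2$.

\begin{remark}
Theorem \ref{thm:main} concerns exponents. Its general constants come from Ramsey's theorem and are very large, and $\varphi_x$ may be costly to compute for an arbitrary mapping. At $q^k=1/2$ the theorem gives $m^{-1/2+o(1)}$ and does not determine the lower-order factor. The lower bounds in (i) and (iii) use neighborhoods that grow with $m$, as they must, since a family of bounded neighborhoods has order zero.
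\end{remark}

\section{Illustration}

Table \ref{tab} applies the theorem with no bound on the number of neighbors.

\begin{table}[htbp]
\centering\small
\caption{Sampling Fractions that Give the Census Rate}\label{tab}
\begin{tabular}{lccc}
\toprule
Exposure mapping & $s(G)$ & Order & Rate $m^{-1/2}$ for\\
\midrule
Treatment of one designated partner & 1 & 0 & all $q$\\
Treatment of the nearest neighbor & 1 & 1 & $q>1/2$\\
Number of treated neighbors, capped at $r$ & $r$ & 1 & $q>1/2$\\
Weighted count $\ge1$, nonzero weights $\ge1/r$ & $\le r$ & $\le1$ & $q>1/2$\\
Two treated neighbors close to each other & 2 & 1 & $q>1/2$\\
$r$ treated neighbors in one household & $r$ & $r$ & $q>2^{-1/r}$\\
Treated share above a cutoff in $(0,1)$ & $\infty$ & -- & no $q<1$\\
\bottomrule
\end{tabular}
\end{table}

The counts have no $(2,2)$-pattern, because exchanging one member between two full blocks would give two sets with the same total weight and lower exposures. In the fifth row, neighbors lie in a bounded region of $\mathbb R^d$ and ``close'' means within a fixed distance. A $(2,M)$-pattern would supply $M$ mutually distant treated neighbors, which is impossible for large $M$. Households face no such packing constraint. In the last row, every treated neighbor is pivotal when the share just exceeds the cutoff.

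The two mappings used by \citet{xu} fall on opposite sides. The simulations there use the presence of a treated neighbor. For $g=0$, the unbiased imputation is $(1-1/q)$ raised to the number of sampled treated neighbors, and a 60 percent sample gives the census rate. A 10 percent sample gives $m^{-1/18+o(1)}$ at best. The study of special economic zones uses a cutoff in the treated share. For this mapping even a 99 percent sample does not permit consistency uniformly in county size.

\section{Conclusion}

Whether a sample can replace a census in DID with interference can be read off the exposure mapping before any data are collected. Bounded pivotality decides whether uniformly consistent estimation is possible, and one integer then gives the optimal exponent at every sampling fraction. Limit distributions below the threshold remain open, as does the classification when a register reveals where the unsampled neighbors are.

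\appendix
\numberwithin{equation}{section}
\section{Proofs}

\noindent\textbf{Proof of Proposition \ref{pr:transfer}}

Condition on the population. Since $i\notin\mathcal N_i$, the variable $R_i\xi_ih(\tilde X_i)/q$ has mean within $\beta$ of $\xi_i\ind\{G_i=g\}$, and its variance is at most $B^2/q$. By Assumption \ref{as:size}(i), at most $n^2/m$ ordered pairs of these variables are dependent. This proves (\ref{eq:census}).

Let $S_\ell$ be the expectation of the average in Assumption \ref{as:size}(ii). Then $\E|\hat S_\ell-S_\ell|\le\beta+B/\sqrt{qm}+m^{-1/2}$. Write $\mu=\mu_{wg}(z)$, so that $S_1=\mu S_0$. Truncation does not increase the distance to $\mu$, and hence
\[
S_0|\hat\mu-\mu|\le|\hat S_1-\mu\hat S_0|+2|\hat S_0-S_0|\le|\hat S_1-S_1|+3|\hat S_0-S_0|.
\]
The share of target units with attribute $z$ is at most $S_0/\epsilon_0$. Its estimator $(nq)^{-1}\sum_iR_i\ind\{z_i=z\}$ is unbiased with variance at most $1/(qm)$. Sum over $w$ and $z$ and use (\ref{eq:id}). \qed

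\bigskip
In Lemmas \ref{lem:basic}--\ref{lem:absorb}, $f:2^\Omega\to\mathcal G$ has pivotality at most $s$, where $s\ge1$ and $\Omega$ is finite. Constants depend only on $s$, $M$ and $|\mathcal G|$. Put $b=\lceil es^{2s+1}\rceil$ and $[r]=\{1,\dots,r\}$. Say that a set $E$ \emph{upsets} $Z$ if $f(Z\cup E)\ne f(Z)$. A tuple in $\Omega^s$, in which repetitions are allowed, is also treated as the set of its entries. For $\ell\ge1$, let
\[
J_\ell(x)=\{v:\ v\text{ is pivotal at }x\setminus V\text{ for some }V\subseteq x\text{ with }|V|<\ell\}.
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $P\{f(x(t))=f(x)\}\ge t^s$ for $t\in(0,1]$, whatever the range of $f$.
\item[(ii)] $|J_\ell(x)|\le es\ell^{2s}$.
\item[(iii)] Let $S_1,\dots,S_r$ have at most $s$ elements each, and let $Z$ be any set. Omitting $S_j$ changes $f(Z\cup S_1\cup\dots\cup S_r)$ for at most $b$ indices $j$. Hence, if the $S_j$ are i.i.d.\ and independent of $Z$, then $S_r$ upsets $Z\cup S_1\cup\dots\cup S_{r-1}$ with probability at most $b/r$.
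\item[(iv)] If $E$ upsets $Z$, then so does a subset of $E$ with at most $s$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Give the elements independent standard exponential lifetimes. The set of survivors at time $\log(1/t)$ has the law of $x(t)$. In every state the value of $f$ changes at rate at most $s$, so no change has occurred by then with probability at least $t^s$.

(ii) Let $v$ be pivotal at $x\setminus V$ with $|V|<\ell$, and put $t=1/\ell$. The set $x(t)$ avoids $V$ with probability at least $1/e$. The function $A\mapsto(f(A),f(A\setminus\{v\}))$ has pivotality at most $2s$. Applying (i) to it at $x\setminus V$ shows that $v$ is pivotal at $x(t)$ with probability at least $e^{-1}\ell^{-2s}$. These probabilities sum to at most $s$.

(iii) Let $x$ be the whole union. Omitting $S_j$ removes the elements that lie in $S_j$ only. These sets are disjoint for different $j$. If removing one of them changes $f$, then removing its elements one at a time shows that it meets $J_s(x)$. Now use (ii). The second claim follows by exchangeability.

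(iv) If $E'$ is a minimal subset that upsets $Z$, each of its elements is pivotal at $Z\cup E'$.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $N\ge2$ and $1\le|A|\le N$. There is a nonempty $A_0\subseteq A$ with $|A_0|\le C\log N$ such that $f(A')=f(A)$ whenever $A_0\subseteq A'\subseteq A$.
\end{lemma}

\begin{proof}
For a distribution $\pi$ on $A^s$, let $\Pi_\lambda$ be a collection of Poisson$(\lambda)$ many independent draws from $\pi$. Write $\langle\Pi\rangle$ for the union of the tuples in a collection $\Pi$. For $E\in A^s$, let $V_E(\lambda)$ be the probability that $E$ upsets $\langle\Pi_\lambda\rangle$, and let $V(\lambda)=\max_EV_E(\lambda)$. Put $C_1=2^{s(2b+1)}$, $C_0=16^bC_1$ and $\lambda_0=2bC_0$.

\emph{Step 1: some $\pi$ has $V(\lambda_0)\le1/(2C_0)$.} For every $\pi$, Lemma \ref{lem:basic}(iii) gives $\bar V=\sum_E\pi(E)V_E(\lambda_0)\le b/\lambda_0$. Let $d_E=(V_E(\lambda_0)-\bar V)_+$. The map that sends $\pi$ to $(\pi+d)/(1+\sum_Ed_E)$ is continuous on the simplex, so it has a fixed point by Brouwer's theorem. At that point $d_E=\pi(E)\sum_{E'}d_{E'}$. Some $E$ in the support of $\pi$ has $d_E=0$, so $d=0$ and $V(\lambda_0)\le\bar V$. Fix this $\pi$.

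\emph{Step 2: $V(2\lambda)\le C_0V(\lambda)^2$.} Fix $E$, and let $\mathcal A$ be the set of collections $\Pi$ such that $E$ upsets $\langle\Pi\rangle$. By Lemma \ref{lem:basic}(iii) with $Z=E$ and with $Z=\emptyset$, at most $2b$ draws of any collection are pivotal for membership in $\mathcal A$. Let $\Pi',\Pi''$ be independent copies of $\Pi_\lambda$. Given their sum, $\Pi''$ is a thinning of it with retention probability $1/2$. Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{eq:split}
4^{-b}V_E(2\lambda)\le P(\Pi'+\Pi''\in\mathcal A,\ \Pi''\in\mathcal A).
\end{equation}

Call a pair of collections $(I,\Pi)$ \emph{tight} if $I+\Pi\in\mathcal A$ and removing any one draw of $I$ takes $I+\Pi$ out of $\mathcal A$. Then $|I|\le2b$. If $\Pi'+\Pi''\in\mathcal A$, a minimal subcollection $I$ of $\Pi''$ with $I+\Pi'\in\mathcal A$ makes $(I,\Pi')$ tight. It may be empty.

For fixed $I$ with $|I|\le2b$, we have $P(I+\Pi''\in\mathcal A)\le C_1V(\lambda)$. Indeed, on this event either $\langle I\rangle$ or $\langle I\rangle\cup E$ upsets $\langle\Pi''\rangle$. By Lemma \ref{lem:basic}(iv), so does a subset of $\langle I\rangle\cup E$ of size at most $s$, and there are at most $C_1$ such subsets.

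Let $I_j$ consist of $j$ further independent draws. The Mecke formula \citep[Chapter 4]{lp} states that $\E\sum_{I\subseteq\Pi_\lambda}F(I,\Pi_\lambda-I)=\sum_{j\ge0}(\lambda^j/j!)\,\E F(I_j,\Pi_\lambda)$ for $F\ge0$. Using it once in each direction, the right side of (\ref{eq:split}) is at most
\begin{align*}
\E\sum_{I\subseteq\Pi''}\ind\{(I,\Pi')\text{ tight},\ \Pi''\in\mathcal A\}
&=\sum_j\frac{\lambda^j}{j!}P\{(I_j,\Pi')\text{ tight},\ I_j+\Pi''\in\mathcal A\}\\
&\le C_1V(\lambda)\sum_j\frac{\lambda^j}{j!}P\{(I_j,\Pi')\text{ tight}\}\\
&=C_1V(\lambda)\,\E\sum_{I\subseteq\Pi'}\ind\{(I,\Pi'-I)\text{ tight}\}.
\end{align*}
The last sum vanishes unless $\Pi'\in\mathcal A$, and it counts only subsets of the at most $2b$ pivotal draws. Its expectation is therefore at most $4^bV(\lambda)$. This proves Step 2.

\emph{Step 3.} Iteration gives $V(2^j\lambda_0)\le2^{-2^j}$. Take the least $j$ with $2^{-2^j}\le1/(4N^s)$, and let $\lambda=2^j\lambda_0\le C\log N$. With probability at least $1/4$, the collection $\Pi_\lambda$ has at most $2\lambda$ draws and no tuple upsets $\langle\Pi_\lambda\rangle$. By Lemma \ref{lem:basic}(iv), no subset of $A$ upsets it. Take this union as $A_0$, adding one element of $A$ if it is empty.
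\end{proof}

\begin{lemma}\label{lem:ramsey}
There is $L=L(s,M,|\mathcal G|)$ with the following property. If $\psi:2^{[L]}\to\mathcal G$ has pivotality at most $s$ and $\psi(\{j\})\ne\psi(\emptyset)$ for all $j$, then $\psi$ has a $(1,M)$-pattern.
\end{lemma}

\begin{proof}
Apply Ramsey's theorem successively to subsets of sizes $1,\dots,M+s$. For large $L$ this gives $M+s$ indices on whose subsets $\psi(I)=\psi_{|I|}$ depends only on $|I|$. We have $\psi_0\ne\psi_1$. Also $\psi_j=\psi_{j+1}$ for $j\ge s$, since otherwise $j+1$ elements would be pivotal. Let $j<s$ be the largest index with $\psi_j\ne\psi_{j+1}$. Take $j$ of the indices as the base and $M$ others as the blocks.
\end{proof}

For $E\in\Omega^s$ and $U\subseteq[s]$, let $E|_U$ be the set of entries of $E$ in positions $U$. Given a distribution $\pi$ on $\Omega^s$, a \emph{piece of type $U$} is $E|_U$ for a fresh independent draw $E\sim\pi$. The next lemma says that enough small pieces make a whole tuple irrelevant.

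\begin{lemma}\label{lem:absorb}
Let $1\le k\le s$ and suppose that $f$ has no $(k+1,M)$-pattern. For each $\varepsilon\in(0,1/2]$ there are $r\le\varepsilon^{-C}$ and nonempty types $U_1,\dots,U_r$ of size at most $k$ such that, for every $\pi$ and independent $E,E_1,\dots,E_r\sim\pi$,
\[
P\big(E\text{ upsets }E_1|_{U_1}\cup\dots\cup E_r|_{U_r}\big)\le\varepsilon.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Fix a type $U$ with $|U|>k$ and an integer $\lambda\ge1$. Let $Z$ be the union of $\lambda$ pieces of each nonempty type $U'\subsetneq U$ and an arbitrary random set independent of those pieces. Let $\eta$ be the probability that a new piece of type $U$ upsets $Z$. With $L$ from Lemma \ref{lem:ramsey}, I claim that
\begin{equation}\label{eq:one}
\eta^L\le2^{sL}Lb/\lambda.
\end{equation}

Draw new tuples $E_1,\dots,E_L$ and put $B_j=E_j|_U$. By Jensen's inequality, each of $B_1,\dots,B_L$ upsets $Z$ with joint probability at least $\eta^L$. For any $U_1',\dots,U_L'\subseteq U$, consider the identity
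\begin{equation}\label{eq:partial}
f\Big(Z\cup\bigcup_jE_j|_{U_j'}\Big)=f\Big(Z\cup\bigcup_{j:\,U_j'=U}B_j\Big).
\end{equation}
Start from the set on the right and add the pieces of proper type one at a time. Each is i.i.d.\ with $\lambda$ pieces already in $Z$, and these $\lambda+1$ pieces are independent of everything else present. By Lemma \ref{lem:basic}(iii), (\ref{eq:partial}) fails with probability at most $Lb/\lambda$. If (\ref{eq:one}) were false, there would thus be a realization in which every $B_j$ upsets $Z$ and all identities (\ref{eq:partial}) hold. Fix it.

In this realization, the entries of $E_1,\dots,E_L$ in positions $U$ are distinct and lie outside $Z$. To see this, suppose that such an entry of $E_j$ lies in $Z$ or occurs a second time. Drop its position from $U$. If its second occurrence is in another tuple, supply it as a one-entry piece of that tuple, which is of proper type because $|U|\ge2$. This writes $Z\cup B_j$ using proper types only. Then (\ref{eq:partial}) gives $f(Z\cup B_j)=f(Z)$, a contradiction.

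Put $\psi(I)=f(Z\cup\bigcup_{j\in I}B_j)$. By (\ref{eq:partial}), $f(Z\cup A)=\psi(\{j:B_j\subseteq A\})$ for all $A\subseteq\bigcup_jB_j$. If $j$ is pivotal for $\psi$, every element of $B_j$ is pivotal for $f$, so $\psi$ has pivotality at most $s$. Lemma \ref{lem:ramsey} gives a $(1,M)$-pattern for $\psi$. This is a $(|U|,M)$-pattern for $f$, and it yields a $(k+1,M)$-pattern. The contradiction proves (\ref{eq:one}). In particular, $\eta\le C_2\lambda^{-1/L}$ with $C_2\ge1$.

\emph{Step 2.} Set $\lambda_s=\lceil3b/\varepsilon\rceil$, and set $\lambda_{j-1}=\lceil(3s2^sC_2\lambda_j/\varepsilon)^L\rceil$ for $j=s,\dots,k+1$. Let $Z_k$ be the union of $\lambda_k$ pieces of each nonempty type of size at most $k$. For $j>k$, form $Z_j$ by adding to $Z_{j-1}$ a further $\lambda_j$ pieces of each type of size $j$.

Each of the at most $2^s\lambda_j$ additions at stage $j$ is covered by Step 1 with $\lambda=\lambda_{j-1}$. Hence $P\{f(Z_k)\ne f(Z_s)\}\le\varepsilon/3$. Including $E$ in the arbitrary part of $Z$ gives $P\{f(Z_k\cup E)\ne f(Z_s\cup E)\}\le\varepsilon/3$ as well. Finally, $Z_s$ contains $\lambda_s$ whole tuples, so $E$ upsets $Z_s$ with probability at most $b/\lambda_s\le\varepsilon/3$. Thus $E$ upsets $Z_k$ with probability at most $\varepsilon$, and $Z_k$ consists of at most $2^s\lambda_k\le\varepsilon^{-C}$ pieces.
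\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:tree}}

Let $K=\lceil C\log N\rceil^s$, with $C$ from Lemma \ref{lem:cert}. Put $\varepsilon=1/(12K)$ and $T=\lceil6Ks\log N\rceil$, and take $U_1,\dots,U_r$ from Lemma \ref{lem:absorb}. The procedure keeps a weight on each tuple in $\Omega^s$, initially one, and works in rounds.

At the start of a round, let $\pi$ be proportional to the weights. Let $P_j$ be the conditional probability of the event in Lemma \ref{lem:absorb} given $E_1,\dots,E_j$. It can be computed without queries, and $P_0\le\varepsilon$. Having selected $E_1,\dots,E_{j-1}$, call a value of $E_j$ with positive weight \emph{eligible} if it gives $P_j\le P_{j-1}+\varepsilon/r$. By Markov's inequality, the eligible tuples have $\pi$-mass at least $\varepsilon/(2r)$. Ask whether $E_j|_{U_j}\subseteq A$ for the eligible tuples in a fixed order, and select the first for which the answer is yes.

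If there is none, the round \emph{fails}, and the weights of the eligible tuples are set to zero. This multiplies the total weight by at most $1-\varepsilon/(2r)$. If all $r$ selections are made, the round \emph{succeeds}. Then $Z=\bigcup_jE_j|_{U_j}$ is a subset of $A$, and the tuples that upset $Z$ have $\pi$-mass at most $2\varepsilon$. Record the vote $f(Z)$ and double the weights of those tuples. This multiplies the total weight by at most $1+2\varepsilon$. After $T$ successful rounds, output the most frequent vote. If all weights vanish before then, output $f(\emptyset)$.

If $A=\emptyset$, every answer is no, the weights eventually vanish, and the output is correct. Let $A\ne\emptyset$ and take $A_0$ from Lemma \ref{lem:cert}. The at most $K$ tuples in $A_0^s$ never lose weight. If a vote is wrong, then $f(Z\cup A_0)=f(A)\ne f(Z)$. By Lemma \ref{lem:basic}(iv), one of these tuples is then doubled. If at least $T/2$ votes were wrong, we would have
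\[
2^{T/(2K)}\le N^se^{2\varepsilon T}=N^se^{T/(6K)}.
\]
This contradicts the choice of $T$, because $(\log2)/2-1/6>1/6$. So the output is correct.

The total weight is always at least one. Hence there are at most $(2r/\varepsilon)(s\log N+2\varepsilon T)$ failed rounds. Each round has at most $r$ positive answers, and $r$, $T$ and $1/\varepsilon$ are bounded by polynomials in $\log N$. \qed

\begin{lemma}\label{lem:dnf}
Let $\mathcal H$ be a family of subsets of a finite set $\Omega$, each with at most $k$ elements. Let $\chi_{\mathcal H}(t)$ be the polynomial giving the probability that $\Omega(t)$ contains no member of $\mathcal H$. Then $\Phi_{\mathcal H}(\zeta)=\chi_{\mathcal H}((1-\zeta)^{1/k})$ has nonnegative Taylor coefficients, and $|\Phi_{\mathcal H}(\zeta)|\le1$ for $|\zeta|<1$.
\end{lemma}

\begin{proof}
Use induction on $|\Omega|$. If $\Omega$ is empty, $\Phi_{\mathcal H}$ is the constant $0$ or $1$. Otherwise, differentiating in one coordinate at a time (Russo's formula) gives
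\[
-\chi_{\mathcal H}'(t)=\sum_{v\in\Omega}P\big\{\Omega(t)\setminus\{v\}\text{ contains no member and }\Omega(t)\cup\{v\}\text{ contains one}\big\}.
\]
Order the members that contain $v$, and split the event according to the first such member $Q$ with $Q\setminus\{v\}\subseteq\Omega(t)$. This part has probability $t^{|Q|-1}\chi_{\mathcal H(v,Q)}(t)$. Here $\mathcal H(v,Q)$ is the family on $\Omega\setminus Q$ consisting of the sets $Q'\setminus Q$, where $Q'\in\mathcal H$ either omits $v$ or precedes $Q$. For $t=(1-\zeta)^{1/k}$ we have $dt/d\zeta=-t^{1-k}/k$, so
\[
\Phi_{\mathcal H}'(\zeta)=\frac1k\sum_v\sum_{Q\ni v}(1-\zeta)^{-(k-|Q|)/k}\,\Phi_{\mathcal H(v,Q)}(\zeta).
\]
Every factor on the right has nonnegative coefficients, and $\Phi_{\mathcal H}(0)\ge0$. Since $\Phi_{\mathcal H}\le1$ on $[0,1)$, its coefficients sum to at most one.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:coef}}

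Let $s=s(G)$ and choose $M$ such that $G$ has no $(k+1,M)$-pattern. Clearly $|a_0(x)|\le1$. Fix $x\in\mathcal X$ and $\ell\ge1$. Let $\Omega=J_\ell(x)$, computed for $G$, and define $f(A)=G(A\cup(x\setminus\Omega))$ for $A\subseteq\Omega$. Then $f$ has pivotality at most $s$ and no $(k+1,M)$-pattern, and $|\Omega|\le N=es\ell^{2s}$. Let $\tilde\varphi(t)$ be the polynomial $P\{f(\Omega(t))=g\}$.

By M\"obius inversion,
\[
\varphi_x(t)=\sum_{V\subseteq x}c_V(1-t)^{|V|},\qquad c_V=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}\,\ind\{G(x\setminus V')=g\},
\]
and $\tilde\varphi$ is the same sum restricted to $V\subseteq\Omega$. Suppose that $|V|\le\ell$ and $v\in V\setminus\Omega$. Then the terms of $c_V$ indexed by $V'$ and $V'\cup\{v\}$ cancel, so $c_V=0$. Hence $\varphi_x-\tilde\varphi$ vanishes to order $\ell+1$ at $t=1$. It follows that $a_\ell(x)$ is also the coefficient of $\zeta^\ell$ in $\tilde\varphi((1-\zeta)^{1/k})$.

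Apply Theorem \ref{thm:tree} to $f$, skipping repeated queries, and let $d\le C(\log2N)^C$ bound the number of positive answers. A run is determined by its list of positively answered queries, so there are at most $(N+1)^{kd}$ runs. The input $\Omega(t)$ produces a given run exactly when it contains the union $Z$ of the positive queries and contains none of the negative ones. The probability of this is $t^{|Z|}\chi_{\mathcal H}(t)$, where $|Z|\le kd$ and $\mathcal H$ consists of the sets $Q\setminus Z$ for the negative queries $Q$. Thus $\tilde\varphi$ is a sum of at most $(N+1)^{kd}$ such polynomials.

For $|\zeta|<1$ we have $|t|^k\le2$. Lemma \ref{lem:dnf} and Cauchy's estimate give $|a_\ell(x)|\le2^d(N+1)^{kd}$, which is the stated bound. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}: upper bounds}

By Proposition \ref{pr:transfer}, it suffices to construct imputations.

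\emph{Order zero.} Choose $M$ such that $G$ has no $(1,M)$-pattern, and fix $x\in\mathcal X$. By Lemma \ref{lem:ramsey}, at each $A\subseteq x$ fewer than $L$ single additions from $x$ change $G$. So at most $S=s(G)+L$ single additions or deletions change $\ind\{G=g\}$. A Boolean function with this property depends on at most $S4^S$ coordinates \citep{simon}. Therefore $|\varphi_x(1/q)|\le(2/q)^{S4^S}$, and $h(x)=\varphi_x(1/q)$ is a $(0,C)$-imputation.

\emph{Order $k\ge1$.} Let $p=q^k$ and $\Psi_x(u)=\varphi_x(u^{-1/k})$. Suppose that $\operatorname{Re}u\ge a>1/2$. The point $\zeta=1-1/u$ satisfies $|\zeta|^2=1-(2\operatorname{Re}u-1)/|u|^2$, so $|\zeta|\le e^{-\eta}$ with $\eta=(a-1/2)/|u|^2$. Theorem \ref{thm:coef} implies $|a_\ell(x)|\le C\exp(\ell^{1/4})$. Hence, uniformly in $x$,
\begin{equation}\label{eq:growth}
|\Psi_x(u)|\le C\sum_{\ell\ge0}e^{\ell^{1/4}-\eta\ell}\le C(1+2/\eta)e^{(2/\eta)^{1/3}}\le C_ae^{|u|}.
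\end{equation}
If $p>1/2$, then $h(x)=\varphi_x(1/q)=\Psi_x(p)$ is a $(0,C)$-imputation.

Let $p\le1/2$ and $a\in(1/2,1)$, so that $a<1<a/p$. Write $\mathcal K(u)=e^{\lambda(u-1)+(u-1)^2}/(u-1)$. The integrand in (\ref{eq:h}) is $\Psi_x(pu)\mathcal K(u)$. The Gaussian decay of $\mathcal K$ on vertical lines and (\ref{eq:growth}) give $|h(x)|\le Ce^{\lambda(a/p-1)}$, and $h$ is real by conjugate symmetry. By (\ref{eq:thin}), $\E\Psi_{x(q)}(pu)=\Psi_x(u)$. Moving the contour across the pole at $u=1$ gives
\[
\E\,h(x(q))=\Psi_x(1)+\frac1{2\pi\mathrm i}\int_{\operatorname{Re}u=a}\Psi_x(u)\mathcal K(u)\,du.
\]
Here $\Psi_x(1)=\ind\{G(x)=g\}$, and the integral is at most $Ce^{-\lambda(1-a)}$ in absolute value. With $\lambda$ as in (\ref{eq:h}), both $\beta$ and $Bm^{-1/2}$ are at most $Cm^{-\alpha(1-a)/a}$. Take $a$ close to $1/2$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}: lower bounds}

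Take $n=m$ i.i.d.\ target units with a common attribute and disjoint neighborhoods of non-target units. Let $Y_{i1}=0$, and let $W_i$ be a fair coin independent of the neighborhood and the potential outcomes. Assumptions \ref{as:did} and \ref{as:size} then hold if outcomes lie in $[-1,1]$ and $P(G_i=g)\ge1/2$. Reveal all $m$ target units to the researcher, which can only lower the risk.

I use Le Cam's two-point bound. If two populations have effects that differ by $\Delta$, the risk is at least $\Delta(1-\mathrm{TV})/2$, where TV is the total variation distance between the laws of the data. For i.i.d.\ data, $\mathrm{TV}\le\sqrt{mH^2}$, where $H^2=\sum(\sqrt P-\sqrt{P'})^2$ is computed for one unit.

\emph{The parametric bound.} Fix the neighborhood, let $g$ be its exposure, and let $\tilde y_{i2}(w,\cdot)=w\xi_i$ with $\xi_i\sim\text{Bernoulli}(1/2\pm cm^{-1/2})$. This gives $\mathcal R_m\ge c'm^{-1/2}$, which covers (ii) and the case $q^k=1/2$.

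\emph{Part (i).} Let $x$ have $r$ pivotal elements and put $g=G(x)$. Let $X_i=x$ with probability $1/2$. Otherwise let $X_i$ be $x$ less a uniformly chosen pivotal element. The likelihood ratio of $\tilde X_i$ in the second case relative to the first is the number of unsampled pivotal elements divided by $r(1-q)$. Its variance in the first case is $q/(r(1-q))$. Take $\tilde y_{i2}(w,g')=\pm w(2\cdot\ind\{g'=g\}-1)$, so that $\tau(g)=\pm1$. Changing the sign only exchanges these two laws of $\tilde X_i$ among treated units. Hence $H^2\le q/(r(1-q))$. Let $r\to\infty$.

\emph{Part (iii) with $p=q^k<1/2$.} I first treat a count, adapting \citet{psw}, and then embed it in a pattern.

\emph{Step 1: two laws for a count.} Let $\theta$ be large, put $\rho=1-1/\theta$, and define
\[
F(\zeta)=(1-\zeta)\exp\Big\{\frac\theta2-\frac\theta{1-\rho\zeta}\Big\}=\sum_{j\ge0}F_j\zeta^j.
\]
The exponential is bounded by one for $|\rho\zeta|<1$, so $|F_j|\le3\rho^j$. Also $\sum_jF_j=0$ and $F_0=e^{-\theta/2}$. Let $\gamma_j=\theta^{-3}(1-\theta^{-3})^j$, let $\delta_0$ be the point mass at zero, and define the probability distributions
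\[
\nu_\pm=\frac{\delta_0+\gamma}2\pm\frac F{12\theta^3}\ \ge\ \frac{\delta_0}2+\frac\gamma4.
\]

Let $\mathcal T$ denote binomial thinning of a count with retention probability $p$. The sequence $\mathcal TF$ has generating function $F(1-p+p\zeta)$. For $|\zeta|\le1$, the point $\omega=\rho(1-p+p\zeta)$ lies in the disc with diameter $[\rho(1-2p),1]$. On this disc, $\operatorname{Re}\{1/(1-\omega)\}\ge1/(2p+1/\theta)$. Cauchy's estimate gives
\[
|(\mathcal TF)_j|\le\sigma:=2\exp\Big\{\frac1{4p^2}-\frac{\theta(1-p)}{2p}\Big\}\qquad\text{for all }j.
\]

\emph{Step 2: the count experiment.} Draw $N_i\sim\nu_\pm$ and, independently, $\xi_i\sim\text{Bernoulli}(\kappa_\pm)$, where $\kappa_\pm=1/(4\nu_\pm(0))$. Suppose that one observes $W_i$, $\Delta Y_i=W_i\xi_i\ind\{N_i=0\}$, and $\tilde N_i\sim\text{Binomial}(N_i,p)$.

Given $W_i=0$, the count $\tilde N_i$ has law $\mathcal T\nu_\pm$. Given $W_i=1$, the outcome $(\Delta Y_i,\tilde N_i)=(1,0)$ has probability $1/4$ under both signs, and the masses on $\Delta Y_i=0$ are $\mathcal T\nu_\pm-\delta_0/4$. In both cases, the two measures dominate $\mathcal T\gamma/4$ and differ by $\mathcal TF/(6\theta^3)$.

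The law $\mathcal T\gamma$ is geometric with mean $p(\theta^3-1)$, so $(\mathcal T\gamma)_j\ge\theta^{-3}/2$ for $j\le\theta^{5/2}$ when $\theta$ is large. Thinning cannot increase a count. Therefore, for large $\theta$,
\[
H^2\le\sum_{j\le\theta^{5/2}}\frac{\sigma^2}{36\theta^6(\mathcal T\gamma)_j}+\sum_{j>\theta^{5/2}}|F_j|
\le\sigma^2+3\theta e^{-\theta^{3/2}}\le2\sigma^2.
\]
Choose $\theta$ so that $2\sigma^2=1/(16m)$. Then $\theta=\frac p{1-p}\log m+O(1)$, $\mathrm{TV}\le1/4$, and
\[
|\kappa_+-\kappa_-|\ge\frac{e^{-\theta/2}}{24\theta^3}\ge\frac{c\,m^{-\alpha}}{(\log m)^3}.
\]

\emph{Step 3: embedding.} Fix $m$. Take a $(k,M)$-pattern of $G$ with values $g_0,g_1$, and number the elements of each block by $[k]$. Let $X_i$ consist of $x_0$, of $N_i$ full blocks, and of partial blocks. For each nonempty $U\subsetneq[k]$, an independent Poisson$(\Lambda)$ number of partial blocks hold exactly the elements numbered by $U$. Assign all of these to distinct blocks of the pattern, uniformly at random. If more than $M$ are needed, put $X_i=x_0$. Let $\tilde y_{i2}(w,g')=w\xi_i\ind\{g'=g_0\}$. Then $P(G_i=g_0)\ge1/2$ and $\tau(g_0)=\kappa_\pm$.

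For fixed $\Lambda$, the probability that more than $M$ blocks are needed vanishes as $M\to\infty$. Outside this event, $G_i=g_0$ exactly when $N_i=0$, and the number of full blocks in $\tilde X_i$ is the count $\tilde N_i$ of Step 2. Given the number of blocks seen with each set $U$, the law of $\tilde X_i$ is the same under both signs and does not depend on $(W_i,\Delta Y_i)$, by symmetry.

For each nonempty proper $U$, this number is a Poisson variable with mean at least $p\Lambda$, plus a contribution of at most $N_i$ from full blocks. The Poisson variables are independent of one another, of $(W_i,\xi_i)$ and of the full blocks, and their laws do not depend on the sign. A Poisson law and any fixed shift of it approach each other in total variation as the mean grows.

So, as $M\to\infty$ and then $\Lambda\to\infty$, the data come arbitrarily close in total variation to the data of Step 2 passed through a randomization that is common to both signs. For suitable $\Lambda$ and $M$ we have $\mathrm{TV}\le1/2$. The two-point bound proves (iii) for large $m$, and the parametric bound covers the remaining $m$. \qed

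\end{document}
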